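# Minimax Regret for Dynamic Assortment Decisions under a Non-parametric Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a firm that offers assortments of at most $K$ products to $T$ successive customers. The firm knows how each customer type chooses, does not know how often each type arrives, and sees only purchases. Li, Wei, Xie, Zheng and Yan obtain regret $O(\sqrt{\kappa KT\log\kappa T})$ for this problem, where $\kappa$ is the number of index sets. We give a policy with regret at most $90\sqrt{dT\log(e\kappa/d)}$ for every $T$. Here $d$ is the rank of the assortment-by-type revenue matrix, which exceeds neither $\kappa$ nor the number of types. The dependence on $\kappa$ thus becomes logarithmic, and the factors $K$ and $\log T$ disappear. The bound also improves polynomially on the rates available from linear bandits and combinatorial semi-bandits. A lower bound for rank-based models shows that it is optimal up to a universal constant whenever $2\le d\le\kappa\le 2^d$ and $T\ge d\log(e\kappa/d)$.

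**Key words:** Non-parametric choice model; Assortment selection; Minimax regret; Follow the regularized leader; Determinant maximization.

## 1 Introduction

### 1.1 Background and Motivation

A non-parametric choice model describes a market as a mixture of customer types, each following a deterministic rule such as a ranking or a decision tree. A sale does not identify the buyer's type. It reveals only an *index set*, the set of types that would have made the same purchase from the same assortment.

Li et al. (n.d.) build a confidence interval for the probability of each of the $\kappa$ index sets. Their main result (Theorem 1) states that the resulting policy, LPUCB, has regret at most $4\sqrt{\kappa KT\log 2\kappa T}$ when $\kappa\le T$. However, $\kappa$ can be exponential in the number of types.

Expected revenue is linear in the arrival probabilities, so one could instead run a linear bandit algorithm. Such an algorithm uses only the revenue of a sale and pays for the logarithm of the number of assortments, which is of order $K\log(en/K)$ with $n$ products. We show that one policy can avoid both costs.

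### 1.2 Contributions

**1. Regret logarithmic in the number of index sets.** We design a policy that selects its assortment distribution and its estimator in a single concave program. Its regret is $O(\sqrt{dT\log(e\kappa/d)})$, with no lower-order term and no knowledge of $T$ (Theorem 1). If the types arrive in an arbitrary fixed sequence, the same policy loses only a factor $\log T$ (Theorem 2).

**2. A matching lower bound.** We construct rank-based instances with at most $d$ types and $d^2$ products on which this rate cannot be improved (Theorem 3). This determines the minimax regret for all $2\le d\le\kappa\le2^d$ and all $T$ (Corollary 1).

### 1.3 Organization of the Paper

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the policy and its guarantees, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the Appendix.

## 2 Literature Review

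### 2.1 Non-parametric Choice Models and Assortment Optimization

Our model covers the rank-based model (Farias et al. 2013) and the decision forest model (Chen and Mišić 2022). Work on assortment learning has mostly treated parametric models such as the multinomial logit (Agrawal et al. 2019). The closest work is Li et al. (n.d.), from whom we take the problem and the notion of an index set.

General bandit methods provide further benchmarks. Table 1 translates their rates into our notation, where $\mathcal S$ is the family of assortments and $\mathcal F$ is the set of types. We grant each method its own normalization and independence assumptions. The last column evaluates the rates on the first example of Li et al. (n.d.), restated as Example 1 below.

**Table 1 Regret Rates, up to Constants**

| Method | Rate | Example 1, $K=n$ |
|---|---|---|
| LPUCB (Li et al. n.d.) | $\sqrt{\kappa KT\log\kappa T}$ | $n^{3/2}\sqrt{T\log nT}$ |
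| Finite-action linear bandit (Bubeck et al. 2012) | $\sqrt{dT\log\lvert\mathcal S\rvert}$ | $n\sqrt T$ |
| General linear bandit (Wang 2026) | $d\sqrt T$ | $n\sqrt T$ |
| Variance-adaptive semi-bandit (Merlis and Mannor 2019, Liu et al. 2023) | $\tilde O(\sqrt{\kappa T})$ | $\tilde O(n\sqrt T)$ |
| The same with linear features (Liu et al. 2023) | $\tilde O(\lvert\mathcal F\rvert\sqrt T)$ | $\tilde O(n\sqrt T)$ |
| **Theorem 1** | $\sqrt{dT\log(e\kappa/d)}$ | $\sqrt{nT\log n}$ |

### 2.2 Methodology

Our policy follows the regularized leader, as in the linear bandit algorithm of Abernethy et al. (2008). Power regularizers go back to Audibert and Bubeck (2009), and Eldowa et al. (2023) tune the exponent to obtain the logarithm of a ratio. Zimmert and Lattimore (2022) use a different log-determinant regularizer for linear bandits. Our last step bounds the regret by a fraction of itself, in the spirit of the self-bounding technique (Zimmert and Seldin 2021).

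Obtaining a decomposition of the identity from a maximal determinant is due to John (1948) and Lewis (1978). The Lewis-weight barrier of Lee and Sidford (2019), which replaces a number of constraints by a rank times logarithms, inspired our regularizer. Balcan et al. (2015) estimate payoffs from linear combinations of observed sets of types. Lattimore and Szepesvári (2020) optimize a sampling distribution and an estimator jointly. Exploration distributions that maximize a sum of logarithms appear, for example, in Erez and Koren (2025).

The new elements here are the program (6), its stability bound, and the choice of comparator that removes $\log T$.

Our lower bound applies a standard change of measure to the sequences of Gold (1968). Li et al. (2019) prove related lower bounds for linear bandits whose action sets change over time.

## 3 Problem Formulation

### 3.1 Basic Model

Product $i\in[n]$ has price $p_i\in[0,1]$, and the no-purchase option $0$ has $p_0=0$. The feasible assortments are $\mathcal S=\{S\subseteq[n]:|S|\le K\}$. The finite set of types $\mathcal F$ is known, as is the choice $c(S,g)\in S\cup\{0\}$ of each type $g$ from each assortment $S$.

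For $i\in S$, the index set is $I_{i,S}=\{g:c(S,g)=i\}$. Let $\mathcal I$ be the collection of distinct nonempty sets $I_{i,S}$ with $p_i>0$, and let $\kappa=|\mathcal I|$. This number is at most the $\kappa$ of Li et al. (n.d.). Our upper bounds increase with $\kappa$, so they also hold with their count.

The *revenue rank* $d$ is the rank of the known matrix $(p_{c(S,g)})_{S\in\mathcal S,\,g\in\mathcal F}$. We assume $d\ge1$, since otherwise all revenues vanish. Fix a rank factorization $p_{c(S,g)}=\langle f_S,h_g\rangle$, in which both $\{f_S\}$ and $\{h_g\}$ span $\mathbb R^d$.

For $I\in\mathcal I$, put $z_{S,I}=p_i$ if $I=I_{i,S}$ for some $i\in S$, and $z_{S,I}=0$ otherwise. The index sets of one assortment are disjoint, so
$$p_{c(S,g)}=\langle f_S,h_g\rangle=\sum_{I\ni g}z_{S,I}\le1,\tag{1}$$
and the sum has at most one nonzero term. In particular, $d\le\min\{\kappa,|\mathcal F|\}$.

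### 3.2 Optimization Problem and Performance Metric

In period $t$, a possibly randomized policy $\pi$ offers $S_t$ based on the history. A type $g_t$ is drawn independently from an unknown distribution $\boldsymbol\lambda^0$, and the firm observes $c_t=c(S_t,g_t)$. Let $R(S,\boldsymbol\lambda)=\sum_g\lambda_gp_{c(S,g)}$, and let $S^*$ maximize $R(\cdot,\boldsymbol\lambda^0)$. The regret is
$$\mathrm{Reg}^\pi(T,\boldsymbol\lambda^0)=\sum_{t=1}^T\mathbb E^\pi\big[R(S^*,\boldsymbol\lambda^0)-R(S_t,\boldsymbol\lambda^0)\big].$$
We write $\mathrm{Reg}^\pi(T)$ for its maximum over $\boldsymbol\lambda^0$. Norms are Euclidean and logarithms are natural.

## 4 Determinant-based Method on Learning Revenues

### 4.1 Constructing Scoring Rules

We start with an instance in which $d$ is much smaller than $\kappa$.

**EXAMPLE 1.** (Rank-based; Li et al. n.d., Example 1) There are $n$ types, and type $j$ has the preference list $(j,j+1,\dots,n)$. Suppose that prices are positive and $K\ge2$. The index sets are then the intervals of types, so $\kappa=n(n+1)/2$, whereas $d=n$. When $K=n$ there are $2^n$ assortments.

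Set
$$L=\log(e\kappa/d)\ge1,\qquad \beta=\frac1{3L},\qquad\alpha=1-\beta .$$
Let $\Delta$ be the set of distributions on $\mathcal S$. For $w\in\mathbb R_+^{\mathcal S}$, define
$$f(w)=\sum_Sw_Sf_S,\qquad x_I(w)=\sum_Sw_Sz_{S,I}.$$
We call $x_I(w)$ the *exposure* of $I$.

Let $w^\circ$ maximize $\sum_I\log x_I(w)$ over $\Delta$. Each $x_I^\circ=x_I(w^\circ)$ is positive. Put $\xi_I(w)=x_I(w)/x_I^\circ$. The first-order condition at $w^\circ$ is
$$\sum_{I}\xi_I(w)\le\kappa\qquad\forall w\in\Delta.\tag{2}$$

A *scoring rule* consists of a symmetric positive definite $d\times d$ matrix $G$ and vectors $b_I\in\mathbb R^d$, $I\in\mathcal I$, such that
$$\sum_{I\ni g}b_I=Gh_g\qquad\forall g\in\mathcal F.\tag{3}$$
It is *admissible at $w$* if
$$\|b_I\|\le s_I(w):=x_I^\circ\,\xi_I(w)^\alpha\qquad\forall I\in\mathcal I.\tag{4}$$
Condition (3) yields an unbiased estimator, and condition (4) controls its size.

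**LEMMA 1.** *Let $(G,b)$ be admissible at $w\in\Delta$, let $\gamma\in(0,1/2]$, and draw $S$ from $\tilde w=(1-\gamma)w+\gamma w^\circ$. For any fixed type $g$, the vector $y=\sum_{I\ni g}z_{S,I}\,b_I/x_I(\tilde w)$ satisfies*
$$\mathbb E[G^{-1}y]=h_g,\qquad\|y\|\le1/\gamma,\qquad\mathbb E\|y\|^2\le4 .$$

The firm can compute $y$ without knowing $g$, because the only term that can be nonzero belongs to the index set revealed by the purchase.

### 4.2 LDRL Algorithm

A large $G$ makes the estimate $G^{-1}y$ accurate. We therefore favor distributions that admit a large determinant. Define
$$V(w)=\sup_{(G,b)\text{ admissible at }w}\log\det G,\qquad U(w)=\frac d\kappa\sum_I\xi_I(w)^\alpha,\qquad\Phi=V+U,\tag{5}$$
with $\sup\emptyset=-\infty$.

**LEMMA 2.** *If all exposures of $w\in\mathbb R_+^{\mathcal S}$ are positive, then some scoring rule satisfies (4) strictly, and $V(w)$ is finite. The function $V$ is concave and nondecreasing on $\mathbb R_+^{\mathcal S}$, and $V(\tau w)=V(w)+\alpha d\log\tau$ for $\tau>0$. Moreover, $0\le U\le d$ on $\Delta$.*

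Given a cumulative estimate $\Theta\in\mathbb R^d$ and a learning rate $\eta>0$, **Problem $\mathbf D(\Theta,\eta)$** is the concave program
$$\max_{w\in\Delta,\ G\succ0,\ b}\ \ \eta\langle\Theta,f(w)\rangle+\log\det G+U(w)\qquad\text{s.t. (3) and (4).}\tag{6}$$
Algorithm 1 solves it once per period, breaking ties by a fixed rule.

---

**Algorithm 1** Log-Determinant Regularized Leader (LDRL)

**Require:** $\Theta_0=0$, $\ \gamma_t=\min\{1/2,\ 2\sqrt{dL/t}\}$, $\ \eta_t=\gamma_t/(20L)$.

For $t=1,2,\dots$:

1. Let $(w_t,G_t,b_t)$ solve Problem $\mathbf D(\Theta_{t-1},\eta_t)$.
2. Draw $S_t$ from $\tilde w_t=(1-\gamma_t)w_t+\gamma_tw^\circ$, offer it, and observe $c_t$.
3. If $p_{c_t}>0$, set $J=I_{c_t,S_t}$ and $y_t=p_{c_t}b_{t,J}/x_J(\tilde w_t)$. Otherwise set $y_t=0$.
4. Set $\hat\theta_t=G_t^{-1}y_t$ and $\Theta_t=\Theta_{t-1}+\hat\theta_t$.

---

### 4.3 Theoretical Performance

The central fact is that one observation has little effect on the program.

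**LEMMA 3.** *Problem $\mathbf D(\Theta,\eta)$ has an optimal solution, and every optimal solution $(w,G,b)$ has positive exposures. If $y\in\mathbb R^d$ satisfies $\eta\|y\|\le1/(20L)$, then for all $w'\in\Delta$,*
$$\eta\big\langle\Theta+G^{-1}y,\ f(w')-f(w)\big\rangle+\Phi(w')-\Phi(w)\le6eL\,\eta^2\|y\|^2 .$$

This leads to our main result.

**THEOREM 1.** *For every instance, every $\boldsymbol\lambda^0$ and every $T\ge1$, Algorithm 1 satisfies*
$$\mathrm{Reg}^\pi(T,\boldsymbol\lambda^0)\le90\sqrt{dT\log(e\kappa/d)}.\tag{7}$$

In the proof, the multipliers of the $\kappa$ constraints (4) give weights on the index sets that sum to $d$. These weights govern both the curvature of $\Phi$ and the effect of an observation, which is why $d$ replaces $\kappa$. The curvature is proportional to $1-\alpha$, which accounts for the factor $L$.

Since $d\log(e\kappa/d)\le\kappa$, the bound is always $O(\sqrt{\kappa T})$. It therefore improves the order of the LPUCB bound by a factor of at least $\sqrt{K\log\kappa T}$ on every instance, and it does not require $\kappa\le T$. Since $\kappa\le K|\mathcal S|\le|\mathcal S|^2$, it is also always $O(\sqrt{dT\log|\mathcal S|})$. On Example 1 with $K=n$, it beats every other entry of Table 1 by a factor of order at least $\sqrt{n/\log n}$.

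Li et al. (n.d.) compare LPUCB with the semi-bandit lower bound $\Omega(\sqrt{nKT})$ on instances with $\kappa=O(n)$. That lower bound lets all $K$ items pay in the same period, and it does not carry over to a single purchase. On those instances (7) gives $O(\sqrt{nT})$.

The policy also tolerates arrivals that are not identically distributed.

**THEOREM 2.** *For every fixed sequence of types $g_1,\dots,g_T$, Algorithm 1 satisfies*
$$\max_{S\in\mathcal S}\sum_{t=1}^Tp_{c(S,g_t)}-\mathbb E\sum_{t=1}^Tp_{c_t}\le(30+5\log T)\sqrt{dT\log(e\kappa/d)}.$$

## 5 Lower Bound under Rank-based Choice Models

### 5.1 Constructing Hard Instances

Let $q\ge256$ be a power of two, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace map. Let $\mathcal G$ consist of the $q^2$ sign vectors
$$\zeta\mapsto(-1)^{\mathrm{Tr}(a\zeta^3+a'\zeta)},\qquad a,a'\in\mathbb F_q .$$
This set contains the all-ones vector $\mathbf 1$ and is closed under pointwise products. Write $(u,v)=q^{-1}\sum_\zeta u(\zeta)v(\zeta)$.

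Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38) gives $|\sum_\zeta(-1)^{\mathrm{Tr}\,P(\zeta)}|\le(\deg P-1)\sqrt q$ for every polynomial $P$ of odd degree over $\mathbb F_q$. Hence
$$|(u,v)|\le2/\sqrt q\qquad\text{for distinct }u,v\in\mathcal G.\tag{8}$$

We use two instances. In both, the types are the $2kq$ triples $(j,\zeta,\sigma)\in[k]\times\mathbb F_q\times\{\pm1\}$, and there is a set $\mathcal C\subseteq\mathcal G$ of size $N\ge256q$.

**Instance A.** Here $k=K=1$. Each $u\in\mathcal C$ is a product of price $1$. Type $(1,\zeta,\sigma)$ lists, in any order, the products with $u(\zeta)=\sigma$.

**Instance B.** Here $\mathcal C=\mathcal G$ and $K=k+1$. There is one premium product of price $1$, and each $(j,u)\in[k]\times\mathcal G$ is a basic product of price $1/2$. Type $(j,\zeta,\sigma)$ lists the products $(j,u)$ with $u(\zeta)=-1$, in an order that does not depend on $\sigma$. If $\sigma=+1$, the premium product is added at the end of the list.

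For $\epsilon\in(0,1/2]$ and $\mathbf v=(v_1,\dots,v_k)\in(\mathcal C\cup\{0\})^k$, define the arrival probabilities
$$\lambda^{\mathbf v}_{j,\zeta,\sigma}=\frac{1+\epsilon\sigma v_j(\zeta)}{2kq}.$$
To earn nearly optimal revenue, the firm must find the hidden vectors $v_j$. By (8), a wrong guess reveals little about them.

### 5.2 Minimax Regret

**LEMMA 4.** *In Instances A and B, every policy satisfies*
$$\mathrm{Reg}^\pi(T)\ge\frac1{35}\min\Big\{\frac T2,\ \sqrt{\frac{k^2qT\log(N/q)}{640}}\Big\}.$$

**THEOREM 3.** *There is a universal constant $c_0>0$ with the following property. For all integers $2\le d\le\kappa$, there is a rank-based instance with at most $d$ types, $d^2$ products and $\kappa$ index sets on which, for every policy and every $T$,*
$$\mathrm{Reg}^\pi(T)\ge c_0\min\Big\{T,\ d\sqrt T,\ \sqrt{dT\log(e\kappa/d)}\Big\}.$$

The function $d\log(e\kappa/d)$ is nondecreasing in both arguments when $d\le\kappa$, and regret never exceeds $T$. Theorems 1 and 3 therefore give the following.

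**COROLLARY 1.** *Let $2\le d\le\kappa\le2^d$ and $T\ge1$. Over instances with revenue rank at most $d$ and at most $\kappa$ index sets, the worst-case value of $\inf_\pi\mathrm{Reg}^\pi(T)$ is*
$$\Theta\Big(\min\big\{T,\ \sqrt{dT\log(e\kappa/d)}\big\}\Big).$$
*The same holds over rank-based instances with at most $d$ types and at most $\kappa$ index sets.*

An instance with $d$ types has at most $2^d$ index sets, so the condition $\kappa\le 2^d$ loses nothing in the second statement.

## 6 Concluding Remarks

The cost of learning an assortment from known customer types is governed by the revenue rank, and the number of index sets enters only through a logarithm. The upper bounds use only the representation (1), so they hold for any family of feasible assortments.

Our results are statistical. Like LPUCB, Algorithm 1 enumerates $\mathcal S$, and we assume that (6) is solved exactly. Assortment optimization under rankings is hard to approximate even when $\boldsymbol\lambda^0$ is known (Aouad et al. 2018), so an efficient implementation needs further structure. We also leave open whether the factor $\log T$ in Theorem 2 can be removed.

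## References

Abernethy, J., E. Hazan, A. Rakhlin. 2008. Competing in the dark: An efficient algorithm for bandit linear optimization. *Conference on Learning Theory*.

Agrawal, S., V. Avadhanula, V. Goyal, A. Zeevi. 2019. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67 (5), 1453–1485.

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66 (6), 1661–1669.

Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Balcan, M.-F., A. Blum, N. Haghtalab, A. D. Procaccia. 2015. Commitment without regrets: Online learning in Stackelberg security games. *ACM Conference on Economics and Computation*.

Bubeck, S., N. Cesa-Bianchi, S. M. Kakade. 2012. Towards minimax policies for online linear optimization with bandit feedback. *Conference on Learning Theory*.

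Chen, Y.-C., V. V. Mišić. 2022. Decision forest: A nonparametric approach to modeling irrational choice. *Management Science*, 68 (10), 7090–7111.

Eldowa, K., E. Esposito, T. Cesari, N. Cesa-Bianchi. 2023. On the minimax regret for online learning with feedback graphs. *Advances in Neural Information Processing Systems*.

Erez, L., T. Koren. 2025. From contextual combinatorial semi-bandits to bandit list classification: Improved sample complexity with sparse rewards. arXiv:2502.09257.

Farias, V. F., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science*, 59 (2), 305–322.

Gold, R. 1968. Maximal recursive sequences with 3-valued recursive cross-correlation functions. *IEEE Transactions on Information Theory*, 14 (1), 154–156.

John, F. 1948. Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*, 187–204.

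Lattimore, T., C. Szepesvári. 2020. Exploration by optimisation in partial monitoring. *Conference on Learning Theory*.

Lee, Y. T., A. Sidford. 2019. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033.

Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 207–212.

Li, Yifan, H. Wei, L. Xie, C. Zheng, H. Yan. n.d. Dynamic learning and assortment decisions under a non-parametric choice model. Manuscript.

Li, Yingkai, Y. Wang, Y. Zhou. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. arXiv:1904.00242.

Lidl, R., H. Niederreiter. 1997. *Finite Fields*, 2nd ed. Cambridge University Press.

Liu, X., J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, W. Chen. 2023. Contextual combinatorial bandits with probabilistically triggered arms. *International Conference on Machine Learning*. arXiv:2303.17110.

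Merlis, N., S. Mannor. 2019. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *Conference on Learning Theory*.

Wang, K. 2026. Arm elimination is optimal for linear bandits. arXiv:2612.23457.

Zimmert, J., T. Lattimore. 2022. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *Conference on Learning Theory*.

Zimmert, J., Y. Seldin. 2021. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22 (28), 1–49.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 1

Since $\mathbb E z_{S,I}=x_I(\tilde w)$, condition (3) gives $\mathbb Ey=Gh_g$.

Write $\tilde\xi_I=\xi_I(\tilde w)=(1-\gamma)\xi_I(w)+\gamma$. Then $\xi_I(w)\le2\tilde\xi_I$ and $\tilde\xi_I\ge\gamma$. By (4) and $2\gamma\le1$,
$$\frac{\|b_I\|}{x_I(\tilde w)}\le\frac{\xi_I(w)^\alpha}{\tilde\xi_I}\le2(2\tilde\xi_I)^{-\beta}\le\min\big\{1/\gamma,\ 2\tilde\xi_I^{-\beta}\big\}.$$
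At most one term of $y$ is nonzero and $z_{S,I}\le1$. Hence $\|y\|\le1/\gamma$, and
$$\mathbb E\|y\|^2\le4\sum_{I\ni g}x_I(\tilde w)^{1-2\beta}(x_I^\circ)^{2\beta}\le4\sum_{I\ni g}\big[(1-2\beta)x_I(\tilde w)+2\beta x_I^\circ\big]\le4 .$$
The last two steps use the weighted AM–GM inequality and (1). ∎

### A.2 Proof of Lemma 2

Choose a basis $f_{S_1},\dots,f_{S_d}$ of $\mathbb R^d$, with dual basis $f^1,\dots,f^d$. By (1),
$$h_g=\sum_j\langle f_{S_j},h_g\rangle f^j=\sum_{I\ni g}\sum_jz_{S_j,I}f^j .$$
Thus $G=\tau\,\mathrm{Id}$ and $b_I=\tau\sum_jz_{S_j,I}f^j$ form a scoring rule. If all exposures are positive, it satisfies (4) strictly for small $\tau>0$. Condition (4) bounds $b$, and (3) then bounds $G$ because the $h_g$ span $\mathbb R^d$. So $V<+\infty$ everywhere.

Each $s_I$ is concave, nondecreasing and homogeneous of degree $\alpha$. Condition (3) is linear and homogeneous in $(G,b)$, and $\log\det$ is concave. The three properties of $V$ follow. Finally, Jensen's inequality and (2) give $\kappa^{-1}\sum_I\xi_I(w)^\alpha\le1$ on $\Delta$. ∎

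### A.3 Proof of Lemma 3

*Step 1: Existence and positivity.* With $G\succeq0$ allowed, the feasible set is compact. The objective is upper semicontinuous and finite somewhere. So a maximizer $(w,G,b)$ exists, and it has $G\succ0$.

Suppose that $x_I(w)=0$ for some $I$. Move a fraction $\tau$ toward a feasible point whose first component is $w^\circ$. By concavity, each term of the objective falls by at most $O(\tau)$, while $\xi_I^\alpha$ rises from $0$ to $\tau^\alpha$. Since $\alpha<1$, this contradicts optimality for small $\tau$.

*Step 2: Multipliers.* Slater's condition holds by Lemma 2. Hence there are multipliers $m_I\ge0$, with $m_I(s_I(w)-\|b_I\|)=0$, for which the optimum maximizes the Lagrangian. The Lagrangian separates: $w$ maximizes
$$A(w')=\eta\langle\Theta,f(w')\rangle+U(w')+\sum_Im_Is_I(w')$$
over $\Delta$, and $(G,b)$ maximizes
$$C(G',b')=\log|\det G'|-\sum_Im_I\|b'_I\|$$
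over scoring rules. At any feasible point $(w',G',b')$, the objective is at most $A(w')+C(G,b)$, with equality at the optimum. Therefore
$$\eta\langle\Theta,f(w')-f(w)\rangle+\Phi(w')-\Phi(w)\le A(w')-A(w).\tag{9}$$

Put
$$\xi_I=\xi_I(w),\qquad\ell_I=m_Is_I(w),\qquad u_I=\frac{b_I}{s_I(w)},\qquad\omega_I=\ell_I+\frac d\kappa\xi_I^\alpha>0 .$$
Then $\|u_I\|\le1$, with equality whenever $m_I>0$. In particular, $C$ is differentiable at $(G,b)$.

*Step 3: Two identities.* Multiplying $G'$ and all $b_I'$ on the left by one orthogonal matrix preserves (3) and $C$. By polar decomposition, $(G,b)$ therefore maximizes $C$ over all solutions of (3) with $G'$ invertible, symmetric or not.

For any matrix $E$, the pair $\big((\mathrm{Id}+\tau E)G,\ ((\mathrm{Id}+\tau E)b_I)_I\big)$ satisfies (3). Differentiating $C$ at $\tau=0$ gives $\operatorname{tr}E=\sum_I\ell_Iu_I^\top Eu_I$. Thus
$$\sum_I\ell_Iu_Iu_I^\top=\mathrm{Id},\qquad\text{and in particular }\ell_I\le1 .\tag{10}$$

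For any $S\in\mathcal S$ and $\phi\in\mathbb R^d$, the pair $\big(G+\tau\phi f_S^\top,\ (b_I+\tau z_{S,I}\phi)_I\big)$ satisfies (3), by (1). Differentiating gives $f_S^\top G^{-1}\phi=\sum_Im_Iz_{S,I}\langle u_I,\phi\rangle$. Since $G$ is symmetric,
$$G^{-1}f_S=\sum_Iz_{S,I}\,m_Iu_I .\tag{11}$$

*Step 4: Reduction to one variable.* Fix $w'\in\Delta$, and let $r_I=x_I(w')/x_I(w)-1\ge-1$. Then
$$A(w')=\eta\langle\Theta,f(w')\rangle+\sum_I\omega_I(1+r_I)^\alpha .$$
The first-order condition for $A$ at $w$ reads $\eta\langle\Theta,f(w')-f(w)\rangle+\alpha\sum_I\omega_Ir_I\le0$. Hence
$$A(w')-A(w)\le-\sum_I\omega_I\psi(r_I),\qquad\psi(r):=1+\alpha r-(1+r)^\alpha .$$
By (11) and the identity $m_Ix_I(w)=\ell_I\xi_I^\beta$,
$$\eta\langle G^{-1}y,f(w')-f(w)\rangle=\sum_I\omega_Ia_Ir_I,\qquad a_I:=\frac{\eta\,\ell_I\xi_I^\beta\langle u_I,y\rangle}{\omega_I}.$$
Together with (9), these show that the left side of the lemma's inequality is at most
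$$\sum_I\omega_I\big(a_Ir_I-\psi(r_I)\big).\tag{12}$$

*Step 5: Bounding the coefficients.* We claim that
$$\ell_I\xi_I^{2\beta}\le e\,\omega_I .\tag{13}$$
This is clear if $\xi_I^{2\beta}\le e$. Otherwise, since $1-3\beta\ge0$,
$$\xi_I^{1-3\beta}\ge e^{(1-3\beta)/(2\beta)}=e^{3(L-1)/2}\ge\kappa/d .$$
So $\omega_I\ge(d/\kappa)\xi_I^{1-\beta}\ge\xi_I^{2\beta}\ge\ell_I\xi_I^{2\beta}$, by (10). This proves the claim.

From (13) and $\ell_I\le\omega_I$ we get $\ell_I\xi_I^\beta\le\sqrt e\,\omega_I$. Therefore
$$|a_I|\le\sqrt e\,\eta\|y\|\le\frac{\sqrt e}{20L}\le\frac\beta4 .$$

*Step 6: Conclusion.* The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$. On $(-1,1]$,
$$\psi''(r)=\alpha\beta(1+r)^{-1-\beta}\ge\tfrac23\,2^{-4/3}\beta\ge\beta/4 .$$
So $\psi'(1)\ge\beta/4$, and $\psi(r)\ge\beta r^2/8$ on $[-1,1]$. For $|a|\le\beta/4$, the maximum of $ar-\psi(r)$ over $r\ge-1$ is thus attained in $[-1,1]$ and is at most $2a^2/\beta$. By (13) and (10), expression (12) is at most
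$$\frac2\beta\sum_I\omega_Ia_I^2\le\frac{2e\eta^2}\beta\sum_I\ell_I\langle u_I,y\rangle^2=6eL\,\eta^2\|y\|^2 .\qquad∎$$

### A.4 Proof of Theorem 1

Let $B=\sqrt{dLT}$. If $T<16dL$, the regret is at most $T\le4B$. So assume $T\ge16dL$. Then
$$\gamma_1=\tfrac12,\qquad T\gamma_T=2B,\qquad\sum_{t\le T}\gamma_t\le4B,\qquad d/\eta_T=10B .$$
There are finitely many histories, so all expectations below are finite sums.

*Step 1: Telescoping.* Let $\delta_1=1/\eta_1$, and let $\delta_t=1/\eta_t-1/\eta_{t-1}\ge0$ for $t\ge2$. The weights $\mu_t=\eta_T\delta_t$, $t\le T$, sum to one. Put $M_t=\langle\Theta_{t-1},f(w_t)\rangle+\Phi(w_t)/\eta_t$, so that $M_1=\delta_1\Phi(w_1)$.

By Lemma 1, $\eta_t\|y_t\|\le1/(20L)$. Lemma 3 then gives, for all $w'\in\Delta$,
$$\langle\Theta_t,f(w')\rangle+\frac{\Phi(w')}{\eta_t}\le M_t+\langle\hat\theta_t,f(w_t)\rangle+6eL\eta_t\|y_t\|^2 .$$
For $t<T$, take $w'=w_{t+1}$, which makes the left side $M_{t+1}-\delta_{t+1}\Phi(w_{t+1})$. For $t=T$, take a deterministic $w^\dagger\in\Delta$ with positive exposures.

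Sum over $t$ and take expectations. By Lemma 1, the mean of $\hat\theta_t$ given the history and $g_t$ is $h_{g_t}$. The quadratic terms contribute at most $24eL\sum_t\eta_t\le4.8eB\le13.1B$. Thus
$$\mathbb E\sum_t\langle h_{g_t},f(w^\dagger)-f(w_t)\rangle\le\frac1{\eta_T}\Big[\sum_t\mu_t\,\mathbb E\Phi(w_t)-\Phi(w^\dagger)\Big]+13.1B.\tag{14}$$

*Step 2: The comparator.* For $w\in\Delta$, let
$$\mathrm{gap}(w)=R(S^*,\boldsymbol\lambda^0)-\sum_Sw_SR(S,\boldsymbol\lambda^0)\in[0,1].$$
Let $\bar w_t=\mathbb Ew_t$ and $D=\sum_t\mathrm{gap}(\bar w_t)$. Set $\nu_1=\gamma_T$, and $\nu_t=1/(2T)$ for $2\le t\le T$. These weights sum to at most one. Writing $\mathbf e_{S}$ for the point mass at $S$, choose
$$w^\dagger=\sum_t\nu_t\bar w_t+\Big(1-\sum_t\nu_t\Big)\mathbf e_{S^*}.$$
Then $T\,\mathrm{gap}(w^\dagger)\le2B+D/2$. Since $g_t$ is independent of $w_t$, the left side of (14) equals
$$D-T\,\mathrm{gap}(w^\dagger)\ge D/2-2B .$$

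*Step 3: The penalty.* In this step, sums run over the periods with $\mu_t>0$. Lemma 2 and Jensen's inequality give
$$V(w^\dagger)\ge V\Big(\sum_t\mu_t\frac{\nu_t}{\mu_t}\bar w_t\Big)\ge\sum_t\mu_t\,\mathbb EV(w_t)-\alpha d\sum_t\mu_t\log\frac{\mu_t}{\nu_t}.$$
We have $\mu_1/\nu_1=2$. Let $\tau_t=\sqrt{t/T}$. Since $\gamma_T/\gamma_t=\max\{2\gamma_T,\tau_t\}$, for $t\ge2$ we have
$$\mu_t\le\tau_t-\tau_{t-1}\le\frac1{T\tau_t},\qquad\text{so}\qquad\frac{\mu_t}{\nu_t}\le\frac2{\tau_t}.$$
Consequently,
$$\sum_t\mu_t\log\frac{\mu_t}{\nu_t}\le\log2+\sum_{t\ge2}(\tau_t-\tau_{t-1})\log\frac1{\tau_t}\le\log2+\int_0^1\log\frac1\tau\,d\tau\le1.7 .$$
Since $0\le U\le d$, the bracket in (14) is at most $2.7d$.

*Step 4: Conclusion.* We obtain $D/2-2B\le27B+13.1B$, so $D\le84.2B$. Sampling from $\tilde w_t$ instead of $w_t$ costs at most $\gamma_t$ in period $t$. The regret is therefore at most $D+4B\le90B$. ∎

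### A.5 Proof of Theorem 2

As before, assume $T\ge16dL$. The derivation of (14) also applies to a fixed sequence of types. Let $S$ be the best assortment for that sequence, and take $w^\dagger=(1-\gamma_T)\mathbf e_S+\gamma_Tw_1$.

The deterministic point $w_1$ maximizes $\Phi$ on $\Delta$. By Lemma 2 and $1/\gamma_T\le\sqrt T$,
$$\Phi(w_t)-\Phi(w^\dagger)\le V(w_1)+d-V(\gamma_Tw_1)\le d\big(1+\tfrac12\log T\big).$$
The right side of (14) is thus at most $(23.1+5\log T)B$. Replacing $w^\dagger$ by $\mathbf e_S$ costs at most $2B$, and replacing each $w_t$ by $\tilde w_t$ costs at most $4B$ in total. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 4

Take $\epsilon^2=\min\{1/4,\ k^2q\log(N/q)/(640T)\}$.

*Step 1: Revenues.* Call $S$ *active* if it is nonempty (Instance A) or contains the premium product (Instance B). An inactive assortment earns at most $1/2$, and its purchase distribution does not depend on $\mathbf v$. For such $S$, set $\chi_{S,j}=0$.

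In Instance A, set $\chi_{\{u\},1}=u$. For active $S$ in Instance B, set
$$\chi_{S,j}=\prod_{u:(j,u)\in S}\frac{\mathbf 1+u}2 .$$
This is the indicator of those $\zeta$ for which the types $(j,\zeta,\pm1)$ buy no basic product. Summing over each such pair of types gives, for active $S$ in either instance,
$$R(S,\boldsymbol\lambda^{\mathbf v})=\frac12+\frac\epsilon{2k}\sum_j(\chi_{S,j},v_j).\tag{15}$$
For inactive $S$, the right side is an upper bound.

Because $\mathcal G$ is closed under products, in all cases we can write $\chi_{S,j}=\sum_{u\in\mathcal C}\rho_{S,j}(u)\,u$ with nonnegative weights of total at most one. By (8),
$$|(\chi_{S,j},u)|\le\rho_{S,j}(u)+2/\sqrt q\qquad\forall u\in\mathcal C.\tag{16}$$

For $\mathbf v\in\mathcal C^k$, the firm could offer $\{v_1\}$ in Instance A, or the premium product together with all $(j,v_j)$ in Instance B. By (8) and (15),
$$\max_SR(S,\boldsymbol\lambda^{\mathbf v})\ge\frac12+\frac\epsilon2\Big(\frac12-\frac1{\sqrt q}\Big).\tag{17}$$

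*Step 2: Information per period.* For active $S$, only two outcomes have probabilities that depend on $\mathbf v$: buying at price $1$, and buying nothing. We show that both probabilities are at least $1/16$.

In Instance A they are at least $1/4$. In Instance B, let $n_j$ be the number of offered products of the form $(j,u)$, so that $\sum_jn_j\le k$. Expanding the product and using (8) gives $(\chi_{S,j},\mathbf 1)\ge2^{-n_j}-2/\sqrt q$. By Jensen's inequality, the average of $(\chi_{S,j},\mathbf 1)$ over $j$ is at least $1/2-1/8$. Each of the two probabilities is at least $(1-\epsilon)/2$ times this average, and hence at least $1/16$.

Replacing $v_j=u$ by $0$ changes the two probabilities by $\pm\epsilon(\chi_{S,j},u)/(2k)$. The Kullback–Leibler (KL) divergence is at most the chi-square divergence. So for every $S$, the KL divergence between the original and the modified purchase distribution is at most
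$$\frac{8\epsilon^2}{k^2}(\chi_{S,j},u)^2\le\frac{8\epsilon^2}{k^2}\Big(2\rho_{S,j}(u)+\frac8q\Big).\tag{18}$$

*Step 3: Change of measure.* Fix $j$ and all $v_{j'}\in\mathcal C$ with $j'\ne j$. Let $\mathbb P_u$ be the law of the history, including the policy's random seed, when $v_j=u\in\mathcal C\cup\{0\}$. For $u\in\mathcal C$, define
$$Z_t(u)=\sum_{t'\le t}\rho_{S_{t'},j}(u),\qquad E_u=\{Z_T(u)>T/q\}.$$
Since $\sum_uZ_T(u)\le T$, at most $q$ of these events occur. Hence $\bar Q:=N^{-1}\sum_u\mathbb P_0(E_u)\le q/N$.

For a given $u$, stop the experiment at the first $t\le T$ with $Z_t(u)>T/q$, after $S_t$ is chosen but before the purchase is seen. If there is no such $t$, run it to the end. The stopped history determines $E_u$. By the chain rule and (18), the KL divergence between its laws under $\mathbb P_u$ and $\mathbb P_0$ is at most
$$\frac{8\epsilon^2}{k^2}\Big(\frac{2T}q+\frac{8T}q\Big)\le\frac18\log\frac Nq .$$

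Let $\bar P=N^{-1}\sum_u\mathbb P_u(E_u)$. Data processing and joint convexity of the binary divergence $\mathrm{kl}$ give
$$\bar P\log\frac Nq-\log2\le\mathrm{kl}(\bar P,\bar Q)\le\frac18\log\frac Nq .$$
Since $N/q\ge2^8$, we get $\bar P\le1/4$.

*Step 4: Regret.* Draw $\mathbf v$ uniformly from $\mathcal C^k$. Step 3 shows that $\mathbb E\sum_t\rho_{S_t,j}(v_j)\le T/4+T/q$ for every $j$. By (15)–(17), the average regret is at least
$$\frac{\epsilon T}2\Big(\frac14-\frac1q-\frac3{\sqrt q}\Big)\ge\frac{15\,\epsilon T}{512}\ge\frac{\epsilon T}{35}.\qquad∎$$

### B.2 Proof of Theorem 3

Let $L=\log(e\kappa/d)$, and let $\gtrsim$ hide universal constants. For $d\ge2^{16}$, Lemma 4 shows that it suffices to find an instance of the permitted size with $k^2q\log(N/q)\gtrsim d\min\{d,L\}$.

*Case 1: $d\ge2^{16}$ and $\kappa\le d^6$.* Use Instance A. Let $q$ be the largest power of two not exceeding $d/256$, and let $N=\min\{\kappa,q^2\}\ge256q$. There are $2q\le d$ types, $N\le d^2$ products, and at most $N\le\kappa$ index sets.

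We have $q>d/512$, $\log(\kappa/q)\ge L$, and $\log q\gtrsim\log d\gtrsim L$. Hence $q\log(N/q)\gtrsim dL$.

*Case 2: $d\ge2^{16}$ and $\kappa>d^6$.* Use Instance B. Let $k$ be the largest integer in $[1,d/512]$ with $(d/k)^{6k}\le\kappa$; the value $k=1$ qualifies. Let $q$ be the largest power of two not exceeding $d/(2k)$. Then $q\ge256$ and $d/4<kq\le d/2$.

There are at most $d$ types and $n=kq^2+1\le d^2$ products. The number of index sets is at most
$$K|\mathcal S|\le K(en/K)^K\le(2eq^2)^{k+1}\le q^{6k}\le\kappa .$$
By the maximality of $k$, either $k+1>d/512$, or
$$L\le\log\kappa<6(k+1)\log\frac d{k+1}\le12k\log(4q).$$
Either way, $k\log q\gtrsim\min\{d,L\}$. Since $N/q=q$ and $kq>d/4$, the required bound follows.

*Case 3: $d<2^{16}$.* It suffices to show regret $\gtrsim\sqrt T$. Take $K=1$, two products of price $1$, and two types that each list a different single product. Give the types probabilities $1/2\pm\epsilon$, in either order, with $\epsilon=1/(8\sqrt T)$.

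The KL divergence between the two laws of the type sequence is at most $4\epsilon^2T/(1/4-\epsilon^2)\le4/15$. By Pinsker's inequality, the two laws of the history are at total variation distance at most $1/2$. Averaged over the two orders, the offer in each period is therefore suboptimal with probability at least $1/4$, and each such offer costs at least $2\epsilon$. The regret is at least $\sqrt T/16$. ∎
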